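\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Limits on importance sampling]{Sharp limits on importance sampling for empirical processes and quantile functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moderate deviation principles for the weighted empirical process of importance sampling are known for Donsker classes. This paper determines how far beyond such classes a change of measure can reach. Let $e_n$ be the expected uniform error of standard Monte Carlo over a countable, uniformly bounded class. If some fixed sampling distribution gives the moderate deviation principle at all scales, or the uniform central limit theorem, then $\sum_n e_n^3<\infty$. Conversely, every non-increasing cube-summable sequence is eventually dominated by the errors $e_n$ of a class of sets for which such a distribution exists. Sharp conditions are also found for each polynomial scale and for envelopes in $L_r$, $r>1$. The lower bound comes from a finite-sample inequality that covers adaptive algorithms too. Finally, consider a loss with finite mean and a continuous positive density on a right half-line. Some sampling distribution gives the moderate deviation principle at all scales for its upper quantile function in $L_1$ if and only if its tail $T$ satisfies $\int^\infty x^{-1/3}T(x)^{2/3}dx<\infty$.
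\end{abstract}

\maketitle

\section{Introduction}
An importance sampling algorithm draws from a distribution $\nu$ in place of the distribution $\mu$ of interest and weights each draw by the likelihood ratio. For the integral of one non-negative function there is no limit to what this can achieve, since a suitable $\nu$ gives zero variance. A quantile function, or a family of risk measures, depends on many integrals, and one sample has to serve them all. The relevant error is then a supremum over a class $\F$ of functions, and one may ask how much of it a change of measure can remove.

Hult and Svensson \cite{HS} analyze importance sampling through central limit theorems for empirical processes, and Hult and Nyquist \cite{HN} through large deviations of the weighted empirical measure. Nyquist \cite{Nyq} treats the scales in between. Building on \cite{Led,Wu}, he obtains the moderate deviation principle for the weighted empirical process when $\F$ is uniformly bounded and $\nu$-Donsker, under conditions on the weights. The delta method of \cite{GZ} transfers the principle to the quantile function on intervals $[q,p]$ with $q>0$, and Expected Shortfall is approached by truncation under second moment assumptions. In these results $\nu$ is given and the Donsker property is assumed. However, $\nu$ can be chosen, and small weights can damp the part of the space on which $\F$ is too rich. The conclusion may therefore hold for classes that are far from Donsker. This paper determines how far.

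The first main result is a lower bound for every importance sampling algorithm, adaptive or not. Let $e_n$ be the expected uniform error of standard Monte Carlo with $n$ samples, and $e_m^w$ that of the algorithm with $m$ samples. If $|f|\le1$ for all $f\in\F$, then
\begin{equation}\label{eq:intro}
e_n\le 8e_m^w+\frac mn+\frac1{\sqrt n},\qquad n\ge m.
\end{equation}
Thus, if the algorithm reaches accuracy $\eps\le1$ with $m$ samples, standard Monte Carlo reaches $10\eps$ as soon as $n\ge\max(m/\eps,\eps^{-2})$.

For a fixed sampling distribution more is true: the factor saved is integrable as a function of $\eps$. It follows that, for a uniformly bounded class, the moderate deviation principle can hold at all scales only if
\[
\sum_{n\ge1}e_n^3<\infty.
\]
A construction shows that this condition is exact. Importance sampling can restore the principle, and the uniform central limit theorem, for a class of sets with $e_n\ge n^{-1/3}(\log n)^{-c}$ for large $n$ when $c>1/3$, and for no such class when $c=1/3$. We find the corresponding exact condition for every polynomial scale and for envelopes in $L_r$, $r>1$. For an individual bounded class we identify the supremum of the attainable polynomial rates in terms of standard Monte Carlo alone.

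The last result concerns the whole upper part of the quantile function, down to level zero, in the $L_1$-norm. For a loss with finite mean and a continuous positive density on a right half-line, we give a necessary and sufficient condition for some sampling distribution to yield the moderate deviation principle. At all scales simultaneously the condition is $\int^\infty x^{-1/3}T(x)^{2/3}dx<\infty$, where $T$ is the tail of the loss. Under standard Monte Carlo the central limit theorem already requires $\int^\infty T(x)^{1/2}dx<\infty$; see del Barrio, Gin\'e and Matr\'an \cite{BGM} for the distribution function and Beare and Kaji \cite{BK} for the quantile function.

Sample size requirements for importance sampling are studied in \cite{APSS,CD,SA}. They are expressed through a divergence between $\mu$ and $\nu$, so they measure what a poor choice of $\nu$ loses, whereas \eqref{eq:intro} limits what the best choice gains. Coste and Goldman \cite{CG} obtain sharp scaling laws for the self-normalized weighted empirical measure in Wasserstein distance. Limit theorems for adaptive algorithms can be found in \cite{DP,EL}. We know of no earlier bound on the gain that applies to arbitrary classes and arbitrary sampling distributions. Our proof combines random thinning with Lindeberg's replacement method. The examples are built from power sets of finite blocks, in the spirit of the Borisov--Durst theorem (see \cite{Dud}). All results concern likelihood ratio weights; stratified and antithetic sampling are not covered.

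Section \ref{sec:prelim} fixes notation and recalls the required background. The lower bounds and the matching examples are in Section \ref{sec:emp}, and the quantile function is treated in Section \ref{sec:risk}. All lemmas are proved in Section \ref{sec:aux}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $(E,\mathcal E,\mu)$ be a probability space and write $\eta(f)=\int f\,d\eta$. To avoid questions of measurability, $\F$ is a countable class of measurable functions. Its envelope $H=\sup_{f\in\F}|f|$ is assumed finite with $\mu(H)<\infty$, and $S=\{H>0\}$. Measures are viewed as elements of $\ell_\infty(\F)$, with norm $\|\eta\|_\F=\sup_{f\in\F}|\eta(f)|$. For $1<r\le\infty$, $\|H\|_r$ is the norm in $L_r(\mu)$ and
\[
\kappa=1-1/r\in(0,1].
\]
A \emph{scale} is a positive non-decreasing sequence $\lambda_n\to\infty$ with $\lambda_n=o(\sqrt n)$, and $b_n=\sqrt n/\lambda_n$. The constant $C$ may change from line to line.

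\subsection{Empirical processes}
A \emph{sampler} is a probability measure $\nu$ such that $\mu\ll\nu$ on $S$. Its weight function $w$ equals $d\mu/d\nu$ on $S$ and zero elsewhere. Then $w>0$ $\mu$-a.e.\ on $S$, and
\begin{equation}\label{eq:budget}
\mu(\one_S/w)\le1.
\end{equation}
For independent $X_1,X_2,\dots$ with law $\nu$, put
\[
\nu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \nu_n^w=\frac1n\sum_{i=1}^nw(X_i)\delta_{X_i}.
\]
In an \emph{adaptive algorithm} with $m$ samples, $X_1,\dots,X_m$ are adapted to a filtration $\{\mathcal G_i\}$. The conditional law of $X_i$ given $\mathcal G_{i-1}$ is a sampler $\nu^{(i)}$, with a $\mathcal G_{i-1}\otimes\mathcal E$-measurable weight function $w_i$, and $\nu_m^w=m^{-1}\sum_iw_i(X_i)\delta_{X_i}$. The algorithm may depend on $m$, $\mu$ and $\F$ in any way.

With $\mu_n$ the empirical measure of $n$ independent draws from $\mu$, define
\[
e_n=\E\|\mu_n-\mu\|_\F,\quad e_n^w=\E\|\nu_n^w-\mu\|_\F,\quad d_n=\sup_{f\in\F}\E|\mu_n(f)-\mu(f)|.
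\]
The sequence $e_n$ is non-increasing, because $\mu_{n+1}$ is the average of its leave-one-out versions. The error $d_n$ of a single integral is at most $\|H\|_2n^{-1/2}$. If $\|H\|_r<\infty$ with $r<2$, truncation at $n^{1/r}$ gives $d_n=O(n^{-\kappa})$.

For a sampler and $A\in\mathcal E$, let $e_n^w(A)$ be the error for the class $\{f\one_A:f\in\F\}$. With independent random signs $\sigma_i$, let
\[
R_n^w(A)=\E\Big\|\frac1n\sum_{i=1}^n\sigma_iw(X_i)\one_A(X_i)\delta_{X_i}\Big\|_\F.
\]
This is increasing and subadditive in $A$, and the usual symmetrization argument \cite{LT} gives
\begin{equation}\label{eq:symm}
\tfrac12e_n^w(A)\le R_n^w(A)\le2e_n^w(A)+\mu(H)n^{-1/2}.
\end{equation}
The superscript is dropped when $\nu=\mu$.

\subsection{Large deviations}
The large deviation principle (LDP) with speed $\lambda_n^{-2}$ is understood as in \cite{Nyq}. Logarithms of probabilities are divided by $\lambda_n^2$, outer and inner probabilities are used where necessary, and rate functions have compact level sets.

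Let $Z_n$ be random elements of a normed space. For $0<\beta<1/2$, we say that $\{Z_n\}$ has \emph{order $\beta$} if $\{b_nZ_n\}$ satisfies the LDP with speed $\lambda_n^{-2}$, and some rate function, when $b_n=n^\beta$. It has \emph{order $1/2$} if this holds for every scale. A sampler has order $\beta$ if $\{\nu_n^w-\mu\}$ has order $\beta$ in $\ell_\infty(\F)$.

The next statement is Wu's theorem for uniformly bounded classes, applied to $w\F=\{wf:f\in\F\}$ as in \cite{Nyq}.

\begin{theorem}[{\cite[Theorem 2]{Wu}}]\label{thm:wu}
Fix a scale and a sampler. Suppose that $wH$ is bounded, $w\F$ is totally bounded in $L_2(\nu)$ and $b_n\|\nu_n^w-\mu\|_\F\to0$ in probability. Then $\{b_n(\nu_n^w-\mu)\}$ satisfies the LDP in $\ell_\infty(\F)$ with speed $\lambda_n^{-2}$ and rate function
\begin{equation}\label{eq:rate}
I^w_\F(G)=\inf\big\{\tfrac12\nu(h^2):\nu(h)=0,\ \nu(hwf)=G(f)\ \forall f\in\F\big\}.
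\end{equation}
\end{theorem}

When $wH$ is bounded, both remaining hypotheses follow from $b_ne_n^w\to0$. Indeed, \eqref{eq:symm} and the contraction inequality \cite[Theorem 4.12]{LT} then give $\E\sup_{f,g}|(\nu_n-\nu)(w^2(f-g)^2)|\to0$. Hence the $L_2(\nu)$-distance on $w\F$ is a uniform limit of empirical distances, for each of which $w\F$ is totally bounded.

In the opposite direction we use the following consequence of the LDP.

\begin{lemma}\label{lem:mean}
Let $0<\beta\le1/2$.
\begin{enumerate}
\item[(i)] If $\{Z_n\}$ has order $\beta$, then $n^\beta\|Z_n\|$ is bounded in probability.
\item[(ii)] If $\nu$ is a sampler and $n^\beta\|\nu_n^w-\mu\|_\F$ is bounded in probability, then $e_n^w=O(n^{-\beta})$.
\end{enumerate}
\end{lemma}

\section{Limits for weighted empirical processes}\label{sec:emp}
A sampler gains on standard Monte Carlo where its weights are small. The size of that region is measured by
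\[
\rho_\nu(a)=\mu\big(H\,(1-w/a)^+\big),\qquad a>0.
\]

\begin{theorem}\label{thm:comp}
Consider an adaptive algorithm with $m$ samples. Let $n\ge m$ and $a=m/(2n)$, and let $\bar\rho$ be a constant such that $\rho_{\nu^{(i)}}(a)\le\bar\rho$ almost surely for every $i$. Then
\begin{equation}\label{eq:comp}
e_n\le8e_m^w+8\bar\rho+d_n.
\end{equation}
One may always take $\bar\rho=\|H\|_r(a/4)^\kappa$. In particular, \eqref{eq:intro} holds if $H\le1$.
\end{theorem}

The idea is to spread the weighted draws over $n$ time slots by coin tossing, and then to exchange the content of one slot at a time for a draw from $\mu$ of weight $a$. By the next lemma, such an exchange can increase the expected norm only on account of the region $\{w<a\}$.

\begin{lemma}\label{lem:step}
Let $\G$ be a countable class with $|g|\le H$ for all $g\in\G$, let $\nu$ be a sampler and let $0<a\le1$. Let $X$ have law $\nu$, let $Y$ have law $\mu$, and let $B$ be a Bernoulli variable with mean $a$, independent of $X$. For every $z\in\ell_\infty(\G)$,
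\[
\E\|z+a\delta_Y\|_\G\le\E\|z+Bw(X)\delta_X\|_\G+2a\rho_\nu(a).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
We first pass to a class on which $\mu$ vanishes. Fix $\eta>0$. If $\|\mu\|_\F>0$, choose $f_0\in\F$ with $(1+\eta)|\mu(f_0)|\ge\|\mu\|_\F$ and put $c_f=\mu(f)/\mu(f_0)$. Otherwise take any $f_0$ and $c_f=0$. Let
\[
\G=\{(f-c_ff_0)/(2+\eta):f\in\F\}.
\]
Then $\mu(g)=0$ and $|g|\le H$ for $g\in\G$, and for signed measures $\zeta$ that integrate $H$,
\begin{equation}\label{eq:center}
\|\zeta\|_\G\le\|\zeta\|_\F\le(2+\eta)\|\zeta\|_\G+(1+\eta)|\zeta(f_0)|.
\end{equation}
Put $\bar e=\E\|\mu_n\|_\G<\infty$ and $M_i=\sum_{l\le i}w_l(X_l)\delta_{X_l}$. Each $M_i(g)$ is a martingale in $i$, so
\begin{equation}\label{eq:mart}
\E\|M_i\|_\G\le\E\|M_m\|_\G\le me_m^w,\qquad 0\le i\le m.
\end{equation}

Let $B_1,\dots,B_n$ be Bernoulli variables with mean $a$ and let $Y_1,\dots,Y_n$ have law $\mu$, all independent of each other and of the algorithm. Put $J_j=B_1+\dots+B_j$ and
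\[
V_j=M_{J_j\wedge m}+a\sum_{l\le j}\one\{J_{l-1}\ge m\}\delta_{Y_l}+a\sum_{l>j}\delta_{Y_l},\qquad0\le j\le n.
\]
On $\{J_{j-1}\ge m\}$ we have $V_{j-1}=V_j$. On $\{J_{j-1}=i-1\}$ with $i\le m$,
\[
V_{j-1}=z+a\delta_{Y_j},\quad V_j=z+B_jw_i(X_i)\delta_{X_i},\quad\text{where } z=M_{i-1}+a\sum_{l>j}\delta_{Y_l}.
\]
Apply Lemma \ref{lem:step} conditionally on $\mathcal G_{i-1}$, on $B_1,\dots,B_{j-1}$ and on $Y_{j+1},\dots,Y_n$. Summing over $i$ gives $\E\|V_{j-1}\|_\G\le\E\|V_j\|_\G+2a\bar\rho$. Therefore
\[
an\bar e=\E\|V_0\|_\G\le\E\|V_n\|_\G+2an\bar\rho.
\]

To bound $\E\|V_n\|_\G$, condition on all the $B_j$. The first term of $V_n$ is covered by \eqref{eq:mart}. The second vanishes unless $J_n\ge m$, and it is $a$ times a sum of at most $n$ of the independent centered terms $\delta_{Y_l}$, so its expected norm is at most $an\bar e$. By Markov's inequality $\Prob(J_n\ge m)\le an/m=1/2$. Hence
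\[
an\bar e\le me_m^w+\tfrac12an\bar e+2an\bar\rho,
\]
that is, $\bar e\le4e_m^w+4\bar\rho$. Now use \eqref{eq:center} and let $\eta\to0$ to obtain \eqref{eq:comp}.

Finally, for any sampler, $\mu(\one_S(1-w/a)^+)=\nu(w(1-w/a)^+)\le a/4$. Since $0\le(1-w/a)^+\le1$, H\"older's inequality gives $\rho_\nu(a)\le\|H\|_r(a/4)^\kappa$.
\end{proof}

\begin{corollary}\label{cor:adapt}
Let $H\le1$ and $0<\beta\le1/2$, and suppose that an adaptive algorithm is given for each $m$. If $e_m^w=O(m^{-\beta})$, then $e_n=O(n^{-\beta/(1+\beta)})$. If $\beta<1/2$ and $\F$ contains the constant $1$, the hypothesis holds whenever $\{\nu_m^w-\mu\}$ has order $\beta$.
\end{corollary}

\begin{proof}
For the first claim take $m=\lfloor n^{1/(1+\beta)}\rfloor$ in \eqref{eq:intro}. For the second, let $\eps=Km^{-\beta}$, $\Gamma=\{\|\nu_m^w-\mu\|_\F\ge\eps\}$ and $\delta=\Prob(\Gamma)$. Level sets of the rate function are bounded, so for a suitable $K$ and all large $m$ we have $\delta\le\exp(-m^{1-2\beta})$. Since $\E\nu_m^w(1)=1$,
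\[
\E[\nu_m^w(1)\one_\Gamma]\le1-(1-\eps)(1-\delta)\le\eps+\delta.
\]
Together with $\|\nu_m^w-\mu\|_\F\le\nu_m^w(1)+1$, this gives $e_m^w\le2\eps+2\delta$.
\end{proof}

A fixed sampler has to divide the unit mass in \eqref{eq:budget} among all levels of accuracy. This leads to a stronger conclusion.

\begin{theorem}\label{thm:series}
Let $1<r\le\infty$ and $\|H\|_r<\infty$, and let $\nu$ be a sampler.
\begin{enumerate}
\item[(i)] There is a non-increasing function $L\ge0$ with $\int_0^\infty L(\eps)^\kappa d\eps\le\|H\|_r$ such that $e_m^w\le\eps$ implies $e_n\le16\eps+d_n$ for all $n\ge(1+L(\eps))m$.
\item[(ii)] Let $0<\beta\le1/2$. If $\nu$ has order $\beta$, or merely if $n^\beta\|\nu_n^w-\mu\|_\F$ is bounded in probability, then
\begin{equation}\label{eq:series}
\sum_{n\ge1}n^{\kappa-1}e_n^{1+\kappa/\beta}<\infty.
\end{equation}
\end{enumerate}
\end{theorem}

For $\beta=1/2$, part (ii) applies in particular when $w\F$ is $\nu$-Donsker. The series is then $\sum e_n^3$ for a bounded envelope and $\sum n^{-1/2}e_n^2$ for a square integrable one.

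\begin{proof}
(i) The function $t\mapsto\rho_\nu(1/t)$ is non-increasing and at most $\mu(H\one\{t<1/w\})$. Put $L(\eps)=\sup\{t>0:\rho_\nu(1/t)>\eps\}$, with $\sup\emptyset=0$. By Fubini's theorem, H\"older's inequality and \eqref{eq:budget},
\[
\int_0^\infty L(\eps)^\kappa d\eps=\int_0^\infty\rho_\nu(1/t)\,\kappa t^{\kappa-1}dt\le\mu(\one_SHw^{-\kappa})\le\|H\|_r.
\]
If $n\ge(1+L(\eps))m$, then $\rho_\nu(m/(2n))\le\eps$, and Theorem \ref{thm:comp} gives the claim.

(ii) Let $N(\eps)=\min\{n:e_n\le17\eps\}$ for $0<\eps\le1$. By Lemma \ref{lem:mean} there is an $m\le C\eps^{-1/\beta}$ with $e_m^w\le\eps$. Moreover, $d_n\le\eps$ for $n\ge C\eps^{-\max(2,1/\kappa)}$. By (i),
\[
\big(\eps^{1/\beta}N(\eps)\big)^\kappa\le C\big(1+L(\eps)^\kappa+\eps^{\kappa/\beta-1}\big),
\]
and the right-hand side is integrable over $(0,1)$. Since $e_n$ is non-increasing,
\[
\sum_{n:\,e_n>17\eps}n^{\kappa-1}=\sum_{n<N(\eps)}n^{\kappa-1}\le N(\eps)^\kappa/\kappa.
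\]
Multiply by $\eps^{\kappa/\beta}$ and integrate over $(0,1)$. As $e_n$ is bounded, \eqref{eq:series} follows.
\end{proof}

\begin{remark}
Self-normalization does not avoid \eqref{eq:series}. If $\mu\ll\nu$ and $w=d\mu/d\nu$ on all of $E$, the self-normalized error is $\nu_n^w(f-\mu(f))/\nu_n^w(1)$, and $\nu_n^w(1)\to1$ almost surely. Part (ii) then applies to the class $\{f-\mu(f):f\in\F\}$, which has the same errors $e_n$.
\end{remark}

The next theorem shows that no faster decay of $e_n$ can be deduced, for any $r$ and $\beta$.

\begin{theorem}\label{thm:sharp}
Let $1<r\le\infty$ and $0<\beta\le1/2$, and let $\eps_n>0$ be non-increasing. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sum_nn^{\kappa-1}\eps_n^{1+\kappa/\beta}<\infty$.
\item[(b)] There are a probability space and a class $\F$ with $\|H\|_r<\infty$ and $e_n\ge\eps_n$ for all large $n$, for which some sampler has order $\beta$.
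\end{enumerate}
In (b) one can arrange that $w\le1$, that the rate function is \eqref{eq:rate}, that $\F$ consists of indicators if $r=\infty$, and that $w\F$ is $\nu$-Donsker if $\beta=1/2$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:series} shows that (b) implies (a). Assume (a), so that $\eps_n\to0$. It suffices to obtain $e_n\ge\eps_n/4$, since $4\eps_n$ also satisfies (a). For $k\ge1$ put
\[
n_k=\min\{n:\eps_n\le2^{-k}\},\qquad t_k=n_k^\kappa\,2^{-k(1+\kappa/\beta)}.
\]
We have $n_k^\kappa\le1+\sum_nn^{\kappa-1}\one\{\eps_n>2^{-k}\}$. Summing over $k$ first shows that $\sum t_k<\infty$. Choose a summable sequence $q_k\ge2^{-k/2}$ with $t_k/q_k\to0$. From now on $k\ge k_0$, where $\sum_{k\ge k_0}q_k\le1/2$. Define
\[
\theta_k=2^{-k}/q_k\le1,\quad s_k=q_k\theta_k^{1/\kappa},\quad H_k=\theta_k^{1-1/\kappa},\quad D_k=\lceil2n_ks_k\rceil.
\]
Let $E$ consist of disjoint blocks $E_k$ of $D_k$ points each, and one further point. On $E_k$ let $\mu$ and $\nu$ be uniform with total masses $s_k$ and $q_k$. The further point carries the remaining mass. Take
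\[
\F=\{H_k\one_A:A\subset E_k,\ k\ge k_0\}.
\]
On $E_k$ we have $w=\theta_k^{1/\kappa}\le1$ and $wH=\theta_k\le1$. If $r=\infty$ then $H_k=1$, and otherwise $H_k^rs_k=q_k$. In both cases $\|H\|_r<\infty$ and $H_ks_k=2^{-k}$.

Consider standard Monte Carlo. For large $n$, choose $k\ge k_0$ with $2^{-k}<\eps_n\le2^{1-k}$, so that $n<n_k$. Each point of $E_k$ is missed by the sample with probability at least $1-ns_k/D_k\ge1/2$. Taking $A$ to be the set of missed points gives $e_n\ge H_ks_k/2\ge\eps_n/4$.

For importance sampling, $\|\nu_n^w-\mu\|_\F=\sup_kW_k$, where
\[
W_k=\theta_k\max_{A\subset E_k}|\nu_n(A)-\nu(A)|.
\]
Bounding the maximum by the sum of the absolute errors at the points of $E_k$,
\[
\E W_k\le2^{-k}\min\big\{2,(D_k/(nq_k))^{1/2}\big\}\le2\tau_k^\beta n^{-\beta},
\]
where
\[
\tau_k=2^{-k/\beta}D_k/q_k\le2^{-k}+2(t_k/q_k)^{1/\kappa}\to0.
\]
Resampling one $X_i$ changes $W_k$ by at most $\theta_k/n$, and changes it with probability at most $2q_k$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\operatorname{Var}W_k\le\theta_k^2q_k/n\le2^{-k}/n$. Hence, for all $n$ and $K\ge k_0$,
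\begin{equation}\label{eq:tailblocks}
\E\sup_{k\ge K}W_k\le\sup_{k\ge K}\E W_k+\Big(\sum_{k\ge K}\operatorname{Var}W_k\Big)^{1/2}
\le n^{-\beta}\Big(2\sup_{k\ge K}\tau_k^\beta+2^{(1-K)/2}\Big).
\end{equation}
The last factor tends to zero as $K\to\infty$, and the blocks with $k<K$ contribute $O(n^{-1/2})$. Thus $e_n^w=o(n^{-\beta})$ if $\beta<1/2$, and $e_n^w=O(n^{-1/2})$ if $\beta=1/2$. By Theorem \ref{thm:wu}, $\nu$ has order $\beta$. When $\beta=1/2$, \eqref{eq:tailblocks} approximates $\sqrt n(\nu_n^w-\mu)$ by finitely many of its coordinates, uniformly in $n$, so $w\F$ is $\nu$-Donsker.
\end{proof}

\begin{remark}
A single block shows that the factor $1/\eps$ allowed by \eqref{eq:intro} is attained. Fix integers $K,D\ge1$ and $\eps\le1/(2K)$. Let $\F$ consist of the indicators of all subsets of $D$ equally likely points of total mass $2K\eps$. Uniform sampling from these points gives $e_m^w\le\eps$ for $m=4K^2D$, whereas $e_n\ge K\eps$ for all $n\le m/(16K^3\eps)$.
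\end{remark}

In these examples the difficulty of the class is concentrated on sets of small measure. For bounded classes this is the only way in which a fixed sampler can improve the exponent.

\begin{theorem}\label{thm:class}
Let $H\le1$ and $0<\beta\le1/2$. Consider the condition that there are a constant $C$ and sets $A_s\in\mathcal E$, $0<s\le1$, with
\begin{equation}\label{eq:lusin}
\mu(A_s^c)\le s\quad\text{and}\quad e_n(A_s)\le C(ns)^{-\beta}\quad\text{for all $n$ and $s$}.
\end{equation}
If some sampler has order $\beta$, then \eqref{eq:lusin} holds. If \eqref{eq:lusin} holds, then some sampler with bounded weights has every order in $(0,\beta)$. Hence the supremum of the attainable orders equals the supremum of the $\beta\le1/2$ that satisfy \eqref{eq:lusin}.
\end{theorem}

\begin{proof}
Let $\nu$ have order $\beta$ and put $A_s=S^c\cup\{w\ge s\}$. Then $\mu(A_s^c)=\nu(w\one\{w<s\})\le s$. By \eqref{eq:symm} and Lemma \ref{lem:mean}, $e_m^w(A_s)\le4e_m^w+2m^{-1/2}\le Cm^{-\beta}$. If $ns\ge1$, apply Theorem \ref{thm:comp} to $\{f\one_{A_s}:f\in\F\}$ with $m=\lfloor ns\rfloor$ and $\bar\rho=0$. If $ns<1$, use $e_n(A_s)\le2$. This proves \eqref{eq:lusin}.

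Conversely, for $j\ge1$ let $E_j=A_{2^{-j}}\setminus\bigcup_{1\le i<j}A_{2^{-i}}$ and $\pi_j=\mu(E_j)$. Then $\pi_j\le2^{1-j}$ and $\sum\pi_j=1$; null blocks are ignored below. Put $k_j=\lceil2^j/j^2\rceil$ and $c=\sum k_j\pi_j\in[1,6]$. Let $d\nu/d\mu=k_j/c$ on $E_j$, so that $w\le6$ and $q_j=\nu(E_j)\le k_j\pi_j$.

Let $\psi_j(l)=\E\|\sum_{i\le l}\sigma_i\delta_{Y_i}\|_\F$, where the $Y_i$ are independent with law $\mu(\cdot\mid E_j)$. This is non-decreasing in $l$. Retain each sample point with probability $1/2$ and use Jensen's inequality to get
\[
R_n^w(E_j)\le\frac{2c}{nk_j}\E\,\psi_j\big(\mathrm{Bin}(n,q_j/2)\big).
\]
Since $1-(1-\pi_j)^{k_j}\ge1-e^{-q_j}\ge q_j/2$, the law $\mathrm{Bin}(nk_j,\pi_j)$ stochastically dominates $\mathrm{Bin}(n,q_j/2)$. By \eqref{eq:symm} and \eqref{eq:lusin},
\[
R_n^w(E_j)\le2cR_{nk_j}(E_j)\le12R_{nk_j}(A_{2^{-j}})\le Cjn^{-\beta}.
\]
Use this for $j\le\log_2n$, and $R_n^w(E_j)\le\pi_j$ for the other $j$. The result is $e_n^w=O(n^{-\beta}\log^2n)$, and Theorem \ref{thm:wu} applies.
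\end{proof}

\section{Limits for importance sampling estimators of risk measures}\label{sec:risk}
Now let $E=\R$, $T(x)=\mu((x,\infty))$ and $T^{-1}(u)=\inf\{x:T(x)\le u\}$. Fix $p\in(0,1)$ and $x_0$ with $T(x_0)>p$. Throughout this section we assume that
\begin{equation}\label{eq:A}
\int x^+\mu(dx)<\infty\ \text{ and $\mu$ has a continuous density $f_\mu>0$ on $[x_0,\infty)$.}\tag{A}
\end{equation}
Samplers are defined with $S=(x_0,\infty)$. The estimators of the tail and of the quantile function are
\[
T_n^w(x)=\nu_n^w((x,\infty)),\qquad Q_n(u)=\inf\{x\ge x_0:T_n^w(x)\le u\}.
\]
The restriction $x\ge x_0$ only serves to keep $Q_n$ finite.

Since $Q_n$ is bounded and $T^{-1}$ is not, the result of \cite{Nyq} in $\ell_\infty[q,p]$ cannot be extended to $q=0$. We use $L_1(0,p)$ instead. Its norm is the largest error among the functionals $\int_0^p\phi(u)T^{-1}(u)du$ with $|\phi|\le1$. Up to constant factors these include Expected Shortfall and every spectral risk measure whose spectrum is bounded and supported in $[0,p]$.

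For $k\ge0$ put
\[
x_k=x_0+2^k-1,\qquad E_k=(x_k,x_{k+1}],\qquad a_k=2^k\mu(E_k).
\]
By \eqref{eq:A} the $a_k$ are positive and summable. Let $a_1^*\ge a_2^*\ge\cdots$ be their decreasing rearrangement, and let $\alpha_j=\sum_{i\ge j}a_i^*$.

\begin{theorem}\label{thm:quant}
Assume \eqref{eq:A} and let $0<\beta\le1/2$. There is a sampler for which $\{Q_n-T^{-1}\}$ has order $\beta$ in $L_1(0,p)$ if and only if
\begin{equation}\label{eq:crit}
\sum_j\alpha_j^{1/\beta}<\infty\quad(\beta<1/2),\qquad\qquad\sum_ka_k^{2/3}<\infty\quad(\beta=1/2).
\end{equation}
In that case the sampler can be chosen with bounded weights and with rate function
\begin{equation}\label{eq:rateQ}
I(G)=\inf\big\{\tfrac12\nu(h^2):\nu(h)=0,\ \Psi h=G\big\},\quad
\Psi h(u)=\frac{\nu(hw\one\{\cdot>T^{-1}(u)\})}{f_\mu(T^{-1}(u))}.
\end{equation}
\end{theorem}

\begin{remark}
We have $a_k\le2^kT(x_k)=\sum_{l\ge k}2^{k-l}a_l$. Since $t\mapsto t^{2/3}$ is subadditive and $T$ is monotone, the condition for $\beta=1/2$ is equivalent to
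\[
\int_1^\infty x^{-1/3}T(x)^{2/3}dx<\infty.
\]
It holds whenever $T(x)=O(x^{-c})$ for some $c>1$, so the loss may have infinite variance. A finite mean is not enough. If $T(x)\sim x^{-1}(\log x)^{-\gamma}$ with $\gamma>1$, then $a_k$ is comparable to $k^{-\gamma}$, and order $\beta\in(0,1/2]$ is attainable exactly when $\gamma>1+\beta$.
\end{remark}

The proof reduces the choice of $\nu$ to an allocation of mass among the intervals $E_k$. For a positive sequence $q=\{q_k\}$ and $j\ge0$, define
\[
\Sigma_n(q)=\sum_ka_k\min\{1,(nq_k)^{-1/2}\},\qquad\Delta_{n,j}=\int_{x_j}^\infty|T_n^w(x)-T(x)|dx.
\]
The first lemma below solves the allocation problem. The second shows that no sampler does better than an allocation, and the third turns an allocation into an LDP. The link with the quantile function is the identity
\begin{equation}\label{eq:area}
\int_0^u|Q_n-T^{-1}|\,dv=\int_{x_0}^\infty|T_n^w\wedge u-T\wedge u|\,dx,\qquad0<u\le p,
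\end{equation}
in which both sides measure the same area between two graphs.

\begin{lemma}\label{lem:alloc}
If $\Sigma_n(q)=O(n^{-\beta})$ for a positive summable $q$, then \eqref{eq:crit} holds. Conversely, under \eqref{eq:crit} there is a positive probability vector $q$ with $a_k/q_k\to0$ such that $\Sigma_n(q)$ is $o(n^{-\beta})$ if $\beta<1/2$, and $O(n^{-1/2})$ if $\beta=1/2$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For every sampler and every $j$ there are a positive summable $q$ and a constant $C$ such that $\Sigma_n(q)\le C(\E\Delta_{n,j}+n^{-1/2})$ for all $n$.
\end{lemma}

\begin{lemma}\label{lem:upper}
Let $q$ be a positive probability vector with $a_k/q_k\to0$, and let $\nu=\sum_kq_k\mu(\cdot\mid E_k)$. Then $w$ is bounded. For every scale with $b_n\Sigma_n(q)\to0$, the sequence $\{b_n(Q_n-T^{-1})\}$ satisfies the LDP in $L_1(0,p)$ with speed $\lambda_n^{-2}$ and rate function \eqref{eq:rateQ}.
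\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Sufficiency follows from Lemmas \ref{lem:alloc} and \ref{lem:upper}. For necessity, choose $j$ with $T(x_j)<p$. By the law of large numbers $T_n^w(x_j)\le p$ with probability tending to one, and on this event \eqref{eq:area} gives $\Delta_{n,j}\le\|Q_n-T^{-1}\|_{L_1(0,p)}$. By Lemma \ref{lem:mean}(i), $n^\beta\Delta_{n,j}$ is bounded in probability.

Now $\Delta_{n,j}=\|\nu_n^w-\mu\|_\F$ for the class of functions $y\mapsto\int_{x_j}^{y\vee x_j}g(x)dx$, where $g$ ranges over a countable subset of the unit ball of $L_\infty$ that is norming for $L_1$. Its envelope is integrable by \eqref{eq:A}. Lemma \ref{lem:mean}(ii) gives $\E\Delta_{n,j}=O(n^{-\beta})$, and Lemmas \ref{lem:lower} and \ref{lem:alloc} give \eqref{eq:crit}.
\end{proof}

\section{Proof of auxiliary results}\label{sec:aux}
We prove the lemmas in the order in which they were stated.

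\begin{proof}[Proof of Lemma \ref{lem:mean}]
(i) If $\{b_nZ_n\}$ satisfies the LDP, then $\Prob(b_n\|Z_n\|\ge K)\to0$ for some $K$, because level sets are bounded. This settles the case $\beta<1/2$. Suppose that $\sqrt n\|Z_n\|$ is not bounded in probability. Then there are $\delta>0$ and integers $n_j$, with $n_{j+1}\ge2n_j$, such that $\Prob(\sqrt{n_j}\|Z_{n_j}\|>j^2)\ge\delta$. Take the scale with $\lambda_n=j$ for $n_j\le n<n_{j+1}$. Then $\Prob(b_{n_j}\|Z_{n_j}\|>j)\ge\delta$, so the LDP fails at this scale.

(ii) Let $\xi_i=w(X_i)\delta_{X_i}-w(X_i')\delta_{X_i'}$, where $\{X_i'\}$ is an independent copy of $\{X_i\}$, and let $\Xi_n=\sum_{i\le n}\xi_i$. By Jensen's inequality $ne_n^w\le\E\|\Xi_n\|_\F$. Choose $K$ so that $c_n=Kn^{1-\beta}$ satisfies $\Prob(\|\Xi_n\|_\F>c_n)\le1/24$ for all $n$. The inequalities of L\'evy and Hoffmann-J{\o}rgensen for symmetric sums \cite[Propositions 2.3 and 6.8]{LT} give
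\[
\Prob\big(\max_{i\le n}\|\xi_i\|_\F>c_n\big)\le\tfrac1{12},\qquad\E\|\Xi_n\|_\F\le6\,\E\max_{i\le n}\|\xi_i\|_\F+6c_n.
\]
The first bound implies $\Prob(\|\xi_1\|_\F>c_n)\le1/n$ for all $n$. Hence
\[
\E\max_{i\le n}\|\xi_i\|_\F\le c_n+n\int_{c_n}^\infty\Prob(\|\xi_1\|_\F>t)dt\le c_n+\sum_{j\ge0}2^{-j}c_{2^{j+1}n}\le Cc_n,
\]
and $e_n^w\le Cc_n/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $\psi_x(t)=\|z+t\delta_x\|_\G-\|z\|_\G$. This function of $t$ is convex and $H(x)$-Lipschitz, and it vanishes at zero. So $\psi_x(t)/t$ is non-decreasing for $t>0$ and is bounded in absolute value by $H(x)$. For $0<t<a$,
\[
\psi_x(a)-a\frac{\psi_x(t)}t=\psi_x(a)-\psi_x(t)-(a-t)\frac{\psi_x(t)}t\le2H(x)(a-t).
\]
For $t\ge a$ the left-hand side is non-positive. Take $t=w(x)$ and integrate over $S$ with respect to $\mu$. Since $\psi_x=0$ for $x\notin S$,
\[
\int\psi_x(a)\mu(dx)\le a\int\psi_x(w(x))\nu(dx)+2a\rho_\nu(a).
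\]
Adding $\|z\|_\G$ to both sides gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alloc}]
Let $\beta=1/2$. The sequence $\sqrt n\,\Sigma_n(q)$ increases to $\sum a_kq_k^{-1/2}$, and
\[
\sum a_k^{2/3}\le\Big(\sum a_kq_k^{-1/2}\Big)^{2/3}\Big(\sum q_k\Big)^{1/3}.
\]
This proves the first claim. For the second, take $q_k$ proportional to $a_k^{2/3}$.

Let $\beta<1/2$, and let $q_1^*\ge q_2^*\ge\cdots$ be the rearrangement of $q$. For large $j$ put $n=\lfloor1/q_j^*\rfloor$. Fewer than $j$ indices satisfy $nq_k>1$, so $\alpha_j\le\Sigma_n(q)\le C(q_j^*)^\beta$. Thus $\sum\alpha_j^{1/\beta}<\infty$.

Conversely, choose a positive non-decreasing sequence $\ell_j\to\infty$ with $\sum\ell_j(a_j^*+\alpha_j^{1/\beta})=1$. Assign the mass $\ell_j(a_j^*+\alpha_j^{1/\beta})$ to the index that carries $a_j^*$. Then $a_k/q_k\to0$. Since $a_j^*=\alpha_j-\alpha_{j+1}$, the terms with $j\ge J$ contribute to $\Sigma_n(q)$ at most
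\[
\int_0^\infty\min\big\{1,(n\ell_J)^{-1/2}s^{-1/(2\beta)}\big\}ds=\frac{(n\ell_J)^{-\beta}}{1-2\beta}.
\]
The other terms contribute $O(n^{-1/2})$. Let $n\to\infty$ and then $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $U_k=E_{k-1}\cup E_k\cup E_{k+1}$, with $E_{-1}=\emptyset$, and let $q_k=\nu(U_k)$. This sequence is positive and summable. For $k>j$ put
\[
g_k(y)=\int_{-\infty}^y\big(\one_{E_{k-1}}-\tfrac14\one_{E_{k+1}}\big)dx.
\]
The function $g_k$ is non-negative, vanishes outside $U_k$ and equals $2^{k-1}$ on $E_k$. Hence $\mu(g_k)\ge a_k/2$. By Fubini's theorem,
\[
\sum_{k>j}|(\nu_n^w-\mu)(g_k)|\le\sum_{k>j}\int_{E_{k-1}\cup E_{k+1}}|T_n^w-T|dx\le2\Delta_{n,j}.
\]
Let $\zeta=n\nu_n(U_k)-nq_k$. Conditioning on the indicators $\one_{U_k}(X_i)$ gives
\[
\E|(\nu_n^w-\mu)(g_k)|\ge\frac{\mu(g_k)}{nq_k}\E|\zeta|.
\]
With $v=nq_k(1-q_k)$ we have $\E\zeta^2=v$ and $\E\zeta^4\le v+3v^2$. If $q_k\le1/2$, H\"older's inequality yields
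\[
\E|\zeta|\ge\frac{(\E\zeta^2)^{3/2}}{(\E\zeta^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\frac14\min\{nq_k,\sqrt{nq_k}\}.
\]
So the terms of $\Sigma_n(q)$ with $k>j$ and $q_k\le1/2$ sum to at most $16\E\Delta_{n,j}$. The finitely many others are $O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
On $E_k$ we have $w=\mu(E_k)/q_k\le a_k/q_k$, so $w$ is bounded. Moreover, for all $y$,
\begin{equation}\label{eq:eta}
w(y)(y-x_j)^+\le\eta_j:=2\sup_{k\ge j}a_k/q_k,
\end{equation}
and $\eta_j\to0$. Splitting $T_n^w-T$ according to the intervals $E_k$,
\begin{equation}\label{eq:meanDelta}
\E\Delta_{n,j}\le\sum_k\frac{\mu(E_k)}{q_k}\int_{x_0}^{x_{k+1}}\E\big|(\nu_n-\nu)(E_k\cap(x,\infty))\big|dx\le4\Sigma_n(q),
\end{equation}
because each integrand is at most $\min\{2q_k,(q_k/n)^{1/2}\}$.

We now truncate at small levels, as is done for Expected Shortfall in \cite{Nyq}. Let $u_j=T(x_j)/2$, with $j$ so large that $u_j<p$. Put
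\[
Z_n=b_n(Q_n-T^{-1}),\qquad Z_n^j=\one_{[u_j,p)}Z_n,\qquad\Psi_jh=\one_{[u_j,p)}\Psi h.
\]
We use \cite[Theorems 3.3 and 4.2]{Nyq}. They state that, for bounded weights and a continuous positive density on a neighborhood of $[T^{-1}(p),T^{-1}(u_j)]$, the quantile process satisfies the LDP in $\ell_\infty[u_j,p]$ at every scale, with the rate function \eqref{eq:rateQ} taken on $[u_j,p]$. The restriction $x\ge x_0$ in $Q_n$ matters only if $T_n^w(x_0)\le p$, which by Hoeffding's inequality has probability exponentially small in $n$. By the contraction principle, $\{Z_n^j\}$ satisfies the LDP in $L_1(0,p)$. Its rate function $I_j$ is \eqref{eq:rateQ} with $\Psi_j$ in place of $\Psi$.

The event $\{T_n^w(x_j)<u_j\}$ also has exponentially small probability. Outside it, \eqref{eq:area} gives $\|Z_n-Z_n^j\|_1\le b_n\Delta_{n,j}$. By \eqref{eq:eta}, changing one $X_i$ changes $\Delta_{n,j}$ by at most $2\eta_j/n$. The bounded differences inequality \cite[Theorem 6.2]{BLM} gives
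\[
\Prob(\Delta_{n,j}>\E\Delta_{n,j}+t)\le\exp\{-nt^2/(2\eta_j^2)\}.
\]
Since $b_n\E\Delta_{n,j}\to0$ by \eqref{eq:meanDelta}, for every $\delta>0$,
\begin{equation}\label{eq:approx}
\limsup_{n\to\infty}\lambda_n^{-2}\log\Prob(\|Z_n-Z_n^j\|_1>\delta)\le-\frac{\delta^2}{2\eta_j^2}.
\end{equation}
The right-hand side tends to $-\infty$ as $j\to\infty$.

The substitution $u=T(x)$ and \eqref{eq:eta} show that $\Psi$ is bounded from $L_2(\nu)$ to $L_1(0,p)$ and that
\begin{equation}\label{eq:op}
\|\Psi h-\Psi_jh\|_1\le\nu\big(|h|\,w\,(\cdot-x_j)^+\big)\le\eta_j\nu(h^2)^{1/2}.
\end{equation}
The sets $\{I\le c\}$ and $\{I_j\le c\}$ are the images under $\Psi$ and $\Psi_j$ of the weakly compact set $\{h:\nu(h)=0,\ \nu(h^2)\le2c\}$. They are therefore closed, and their Hausdorff distance is at most $\eta_j\sqrt{2c}$. Since $\{I_j\le c\}$ is compact for each $j$, so is $\{I\le c\}$.

Let $\Gamma$ be closed and $0\le c<\inf_\Gamma I$. Then $\Gamma$ is at positive distance from $\{I\le c\}$. So for some $\delta>0$ and all large $j$, the closed $\delta$-neighborhood of $\Gamma$ misses $\{I_j\le c\}$. The LDP for $Z_n^j$ and \eqref{eq:approx} give $\limsup\lambda_n^{-2}\log\Prob(Z_n\in\Gamma)\le-c$.

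Finally, let $O$ be open and $\Psi h\in O$, with $h\in L_2(\nu)$ and $\nu(h)=0$. For small $\delta>0$,
\[
\Prob(Z_n\in O)\ge\Prob(\|Z_n^j-\Psi h\|_1<\delta)-\Prob(\|Z_n-Z_n^j\|_1>\delta).
\]
For large $j$, \eqref{eq:op} gives $\|\Psi_jh-\Psi h\|_1<\delta$. The LDP for $Z_n^j$ and \eqref{eq:approx} then give $\liminf\lambda_n^{-2}\log\Prob(Z_n\in O)\ge-\nu(h^2)/2$, which is the required lower bound.
\end{proof}

\end{document}
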